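# How much privacy can a network of bandits afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Féraud's network of bandits, $N$ randomly drawn edge servers look for an $\epsilon$-best arm among $K$, while an adversary reads their messages but does not see the arms played. We ask how fast this can be done when the messages must be $\alpha$-differentially private for each event. We assume that mean rewards are the same on all servers, that servers share no secret, and that $\alpha\le1$ and $\epsilon\le1/8$. For every distribution of servers and every failure probability $\delta\le1/8$, we determine the optimal number of events up to factors polylogarithmic in $K/(\alpha\epsilon)$. For $N\le K$ equally active servers and $\delta=1/8$, it is
$$\frac K{\epsilon^2}+\frac{\sqrt N}{\alpha\epsilon}+\Big(\frac{KN^2}{\alpha^2\epsilon^4}\Big)^{1/3}.$$
The last term comes from the interplay of privacy, decentralization and bandit feedback. The lower bound allows unlimited interaction. The algorithm does not need to know the distribution of servers.

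**Keywords:** differential privacy, distributed algorithm, best arm identification, lower bound, polynomial method.

## 1 Introduction

### 1.1 Motivation

Féraud [1] distributes best arm identification over edge servers, called players, which are activated at random by end-users. The adversary sits on the core network. It sees every message, but neither the rewards nor the arms played. Two benefits are claimed for this architecture: a speed-up factor close to $N$, and privacy for end-users.

The second claim is informal. Given the draws and the rewards, the algorithm of [1] is deterministic, so it is not differentially private. We ask how far the claim can be strengthened. What level of privacy is compatible with a near linear speed-up, and how fast must the speed-up fall beyond that level?

### 1.2 Related works

Without privacy, $\Theta(K\epsilon^{-2}\ln(1/\delta))$ samples are necessary and sufficient [2, 3]. The cost of distribution has been measured in rounds [4] and in bits [5]. The sequel [6] of [1] limits what one player's messages reveal about the best arm, which is different from protecting an event.

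Private best arm identification is mostly studied with the played arms released [7, 8], and each arm then adds its own privacy cost. A multi-agent elimination algorithm is given in [9]. The closest work is [10], which studies the regret of a single learner when each person's own arm is hidden. It shows that hiding the arm amplifies pure privacy for selection; see also [11] on random allocation. Our Lemma 5 is a variant of this amplification, and we do not claim the gain from hidden arms on a single player as new.

Our trust model is known as inter-silo record-level privacy [12], and has been applied to regret in linear contextual bandits [13]. Private selection without a bandit constraint has been studied in the local model [14] and with restricted mechanisms [15, 16]. Bisection on noisy maxima is a known device there (see [15]). We know of no earlier matching bounds for a network with bandit feedback and hidden arms.

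Our lower bound uses a coupling in the style of [17] and the additivity of divergence over players [18]. Its main step follows the polynomial method [19], with a complex-analytic estimate in the spirit of population recovery [20].

### 1.3 Our contribution

Section 2 defines an explicit quantity $T_0$ for every distribution of players. Under the assumptions stated there, Theorem 1 shows that a private algorithm needs $\Omega(T_0/\ln^2(K/\alpha\epsilon))$ draws. This also holds for approximate privacy with a polynomially small additive term. The key fact is that a player with $m\le1/(4\alpha\epsilon)$ end-users can convey only about $(m\alpha\epsilon)^2(1+m\epsilon^2)$ units of divergence, *summed over all the arms*.

Section 3 gives a purely private algorithm that uses $O(T_0\ln^5K)$ draws. Section 4 deduces that, for equally active players and $\delta=1/8$, a near linear speed-up is possible down to the privacy level
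$$\alpha_0=\min\{\epsilon N/K,\ \epsilon\sqrt{N/K},\ 1\},$$
and no further, up to logarithmic factors.

## 2 Problem setting

Throughout, $K\ge2$, $\alpha\in(0,1]$ and $\epsilon,\delta\in(0,1/8]$. We write
$$L=\ln(1/\delta),\qquad \ell=\ln\frac K{\alpha\epsilon},\qquad \ell_*=\min\{K,\ell^2\}.$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants.

At step $t$, a player $n_t\sim P$ meets an end-user with reward vector $y_t\in[0,1]^K$. The pairs $(n_t,y_t)$ are i.i.d. The player chooses an arm $k_t$ and observes only $y_t(k_t)$. Players exchange messages with a synchronization server, which finally announces an arm.

**Assumption 1 (common means).** As in [1], $\mathbb E[y_t(k)\mid n_t]=\mu_k$.

**Assumption 2 (open network).** Finitely many finite binary messages are exchanged at each step. The parties have independent random sources and no other channel.

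The *transcript* $Z$ consists of the schedule $(n_t)$, all messages with their senders and times, and the output.

**Definition 1** ([21, 12]). An algorithm is *$(\alpha,\beta)$-private* if, for every finite schedule, every two reward tables $(y_t),(y'_t)$ that differ in one row, and every set $E$ of transcripts,
$$\Pr(Z\in E)\le e^\alpha\Pr(Z'\in E)+\beta .$$

**Definition 2.** An algorithm *succeeds within $T$ draws* if, for every reward distribution, with probability at least $1-\delta$ it has announced by step $T$ an arm $k$ with $\mu_k\ge\max_j\mu_j-\epsilon$.

**Definition 3.** For real $m,T\ge0$, let
$$\psi(m)=\min\big\{\epsilon^2,\ K\alpha\epsilon,\ \alpha^2\epsilon^2m\min(K,1+m\epsilon^2)\big\},\qquad \varphi(m)=m\psi(m),$$
$$I(T)=T\sum_nP(n)\,\psi\big(1+TP(n)\big).$$
Let $T_0$ be the solution of $I(T_0)=KL$.

The function $\psi$ is nondecreasing. For $a\ge1$, we have $\psi(am)\le a^2\psi(m)$ and $I(aT)\ge aI(T)$.

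**Proposition 1.** *(i) If $m_n$ is the number of draws of player $n$ in $T$ steps, then $\sum_n\mathbb E\varphi(m_n)\le3I(T)$. (ii) If $\epsilon>K\alpha$, then $T_0P(n)\alpha\epsilon\le L$ for all $n$.*

*Proof.* (i) Let $\nu=TP(n)$ and $B\sim\mathrm{Bin}(T-1,P(n))$. Then
$$\mathbb E\varphi(m_n)=\nu\,\mathbb E\psi(1+B)\le\nu\,\psi(1+\nu)\Big(1+\frac{\mathbb E(1+B)^2}{(1+\nu)^2}\Big)\le3\nu\,\psi(1+\nu).$$
(ii) Let $m=T_0P(n)$. If $m\alpha\epsilon>L>1$, the second term attains the minimum in $\psi(m)$. Then $I(T_0)\ge\varphi(m)=Km\alpha\epsilon>KL$, a contradiction. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for every $P$ and every $\beta\le\delta/(\ell T_0^2)$, an $(\alpha,\beta)$-private algorithm that succeeds within $T$ draws has*
$$T\ge c\,T_0/\ell_* .$$
*The algorithm may know $P$ and the time, and may communicate without limit.*

### 2.1 Analysis of the likelihood ratios

For $\theta\in\{0,1\}^K$, instance $\theta$ has rewards $y(k)=\mathbf 1\{\omega\le\frac12+2\epsilon\theta_k\}$, where $\omega$ is uniform on $[0,1]$. Only one coordinate of each row is observed, so independent arms with the same means would give the same law of $Z$.

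Fix a schedule of length $T$ and a player drawn $m\ge1$ times. Put
$$s=16m\epsilon^2,\qquad x=4m\alpha\epsilon .$$
Let $Q_\theta$ be the law of $Z$ when this player's rows follow instance $\theta$ and all other rows follow instance $0$. Let $\mathbb E_0$ be the expectation when all rows follow instance $0$, and let $F_\theta=Q_\theta(Z)/Q_0(Z)$.

**Lemma 1.** *For all $\theta,\theta'$ and $E$, we have $Q_\theta(E)\le e^x(Q_{\theta'}(E)+m\beta)$.*

*Proof.* Switch the $m$ rows from $\theta'$ to $\theta$ one at a time. Let $f(y)$ be the probability of $E$ given that the row being switched equals $y$. Privacy gives
$$\max f-\min f\le(e^\alpha-1)\min f+\beta\le2\alpha\min f+\beta.$$
With a common $\omega$, the two versions of the row differ with probability at most $2\epsilon$. So one switch raises the probability $p$ of $E$ to at most $(1+4\alpha\epsilon)p+\beta$. Iterating gives the claim. ∎

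The next lemma uses only the bandit constraint. Let $H(q_1,\dots,q_K)$ be the multilinear polynomial, with coefficients depending on $Z$, such that $H(\theta)=F_\theta$ on $\{0,1\}^K$.

**Lemma 2.** *If $q_1,\dots,q_K$ are complex numbers of modulus at most $r\le1/34$, then*
$$\mathbb E_0|H(q_1,\dots,q_K)|\le e^{48rs}.$$

*Proof.* Suppose that the player plays arm $k$ a total of $j_k$ times. With $\sigma_t=2y_t(k)-1$ and products over these plays, put
$$A_k=\prod_t(1+4\epsilon\sigma_t),\qquad B_k=\prod_t(1-4\epsilon\sigma_t).$$
These are the likelihood ratios for raising and for lowering the mean of arm $k$ by $2\epsilon$ on this player. Hence
$$H(q_1,\dots,q_K)=\mathbb E_0\Big[\prod_k\big(1+q_k(A_k-1)\big)\,\Big|\,Z\Big].$$
We dominate each factor by a mixture of likelihood ratios. Drop the index $k$, and set $a=\sqrt A$, $b=\sqrt B$ and $v=1-ab$. Since $AB=(1-16\epsilon^2)^j$, we have $0\le v\le\min(1,16j\epsilon^2)$.

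Every complex $\zeta$ satisfies $|1+\zeta|\le1+\operatorname{Re}\zeta+\min(|\zeta|^2/2,\,2|\zeta|)$. Take $\zeta=q(a-1)(a+1)$. Using the first term of the minimum if $a\le3$ and the second otherwise, we get
$$|1+q(A-1)|\le1+(A-1)\operatorname{Re}q+4r(a-1)^2 .$$
The number $\sqrt{ab}$ lies between $a$ and $b$, and also in $[1-v,1]$. So $|a-1|\le|a-b|+v$. As $(a-b)^2=A+B-2+2v$, it follows that
$$(a-1)^2\le2(A+B-2)+6v.$$
Therefore $|1+q(A-1)|\le M+24rv$, where
$$M=(1-16r-\operatorname{Re}q)+(8r+\operatorname{Re}q)A+8rB .$$
The three weights are nonnegative and sum to one, and the first is at least $1/2$. Thus $M+24rv\le Me^{48rv}$.

Multiplying over the arms gives
$$\prod_k|1+q_k(A_k-1)|\le e^{48rs}\prod_kM_k.$$
The product $\prod_kM_k$ is a convex combination of likelihood ratios, so its expectation is one. ∎

**Lemma 3.** *Let $h$ be a real polynomial with $|h|\le M$ on the complex unit disc and $|h|\le a$ on $[-1,1]$. For every integer $d\ge1$,*
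$$|h'(0)|\le2d(a+M2^{-d}).$$

*Proof.* By Cauchy's estimate, the coefficients of $h$ have modulus at most $M$. So its truncation at degree $d$ is bounded by $a+M2^{-d}$ on $[-1/2,1/2]$. Bernstein's inequality [22] states that $|p'(0)|\le d\max_{[-1,1]}|p|$ when $\deg p\le d$. Rescale and apply it to the truncation. ∎

### 2.2 Analysis of the information sent by one player

Let $e_k$ be the $k$-th unit vector and $D$ the Kullback–Leibler divergence. Put $\kappa=\sum_kD(Q_0\|Q_{e_k})$.

**Lemma 4.** *Let $\chi=e^x$ if $\epsilon>K\alpha$, and $\chi=1$ otherwise. Then*
$$\kappa\le C\ell_*\varphi(m)+CK\ell m^2\beta\chi .$$

*Proof.* Write $F_k=F_{e_k}$. By data processing,
$$D(Q_0\|Q_{e_k})\le-\mathbb E_0\ln A_k=-\tfrac12\ln(1-16\epsilon^2)\,\mathbb E_0j_k .$$
Summing over $k$ gives
$$\kappa\le s.\tag{1}$$
Since $A_k\ge2^{-m}$, we always have $-\ln F_k\le m$. Lemma 1, applied to the event below, gives
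$$Q_0(F_k<e^{-x}/2)\le2e^xm\beta.\tag{2}$$

**Case $x>1$.** Here $\varphi(m)\ge\min(m\epsilon^2,Km\alpha\epsilon)/16$. If $\epsilon\le K\alpha$, then (1) suffices. Otherwise (2) gives $\kappa\le K(x+\ln2)+2Ke^xm^2\beta$, which suffices.

**Case $x\le1$.** Define
$$\Delta_k=F_k-1,\qquad f_k=\min(\Delta_k,1),\qquad J=\sum_k\mathbb E_0f_k\Delta_k.$$
Note that $|f_k|\le1$ and $\sum_k\mathbb E_0f_k^2\le J$.

We have $D(Q_0\|Q_{e_k})=\mathbb E_0[\Delta_k-\ln F_k]$. The integrand is at most $\Delta_k^2/F_k$, and at most $\Delta_k$ when $F_k\ge2$. So it is at most $6f_k\Delta_k$ outside the event in (2), and at most $m$ on that event. Hence
$$\kappa\le6J+6Km^2\beta.\tag{3}$$

Write $F_\theta-1=U_\theta+V_\theta$, where $U_\theta$ is $F_\theta-1$ clipped to $[-2x,2x]$. By Lemma 1,
$$\mathbb E_0|V_\theta|\le\mathbb E_0(F_\theta-e^x)_++\mathbb E_0(e^{-x}-F_\theta)_+\le4m\beta .$$
On $[-1,\infty)$, the function $t\mapsto t\min(t,1)$ is 2-Lipschitz and at most $t^2$. This gives a first bound,
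$$J\le4Kx^2+8Km\beta.\tag{4}$$

We now replace $K$ in the main term by roughly $1+s$. The idea is to bound the gradient of $H$ where the good arms form a random set, and then to extrapolate to the origin. Let
$$G_k(q)=\partial_kH(q,\dots,q),\qquad \Gamma(q)=\sum_k\mathbb E_0f_kG_k(q).$$
Then $\Gamma$ is a real polynomial and $\Gamma(0)=J$.

For real $q\in(0,1/2]$, let $\theta$ have independent Bernoulli$(q)$ coordinates. Then
$$G_k(q)=\frac{\mathbb E_\theta[(U_\theta+V_\theta)(\theta_k-q)]}{q(1-q)} .$$
The variables $(\theta_k-q)/\sqrt{q(1-q)}$ are orthonormal. By Bessel's inequality, for each transcript, the squares of the $U$-parts of the $G_k(q)$ sum to at most $4x^2/(q(1-q))\le8x^2/q$. Each $V$-part has $L^1(Q_0)$ norm at most $8m\beta$. By Cauchy–Schwarz,
$$|\Gamma(q)|\le x\sqrt{8J/q}+8Km\beta.\tag{5}$$

For complex $q$ with $|q|\le r\le1/34$, multilinearity shows that $rG_k(q)$ is the difference of two values of $H$, with coordinate $k$ set to $r$ and to $0$. Lemma 2 gives
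$$|\Gamma(q)|\le2Ke^{48rs}/r.\tag{6}$$

Take $d=\lceil6\ell\rceil$ and $r=d/(34d+144s)$. Then $48rs\le d/3$, so
$$Ke^{48rs}2^{-d}\le Ke^{-d/3}\le x^2.$$
Apply Lemma 3 to $h(w)=w\,\Gamma(rw^2)$, for which $h'(0)=J$. By (5) and (6),
$$J\le2d\Big(x\sqrt{8J/r}+8Km\beta+2x^2/r\Big).$$
An inequality $J\le a\sqrt J+b$ implies $J\le a^2+2b$. Hence
$$J\le40x^2d(34d+144s)+32dKm\beta.\tag{7}$$

Combining (1), (3), (4) and (7),
$$\kappa\le C\min\{s,\ Kx^2,\ \ell^2x^2(1+s)\}+CK\ell m^2\beta .$$
Since $Kx^2\le Kx$, the minimum is at most $C\ell_*\varphi(m)$. ∎

### 2.3 Proof of Theorem 1

Stop the algorithm at step $T$. Let $\mathbb P_0$ and $\mathbb P_k$ be the laws of $Z$ when *all* rows follow instance $0$ and instance $e_k$ respectively.

Let $E_k$ be the event that arm $k$ has not been announced. Then $\mathbb P_k(E_k)\le\delta$ and $\sum_k\mathbb P_0(E_k)\ge K-1$. Data processing gives $D(\mathbb P_0\|\mathbb P_k)\ge\mathbb P_0(E_k)L-\ln2$. As $L\ge3\ln2$,
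$$\sum_kD(\mathbb P_0\|\mathbb P_k)\ge KL/6.\tag{8}$$

Given the schedule, the probability of a transcript is a product of one factor for the server and one for each player. A player's factor is the probability that it sends its recorded messages when fed the recorded downward messages. Changing the law of one player's rows changes only that player's factor. So $\mathbb P_k(Z)/\mathbb P_0(Z)$ is the product of the ratios $F_k$ of the drawn players.

Taking logarithms, the left side of (8) equals $\mathbb E\sum_n\kappa_n$, where the expectation is over the schedule. Lemma 4 and Proposition 1(i) yield
$$KL/6\le3C\ell_*I(T)+CK\ell\beta\sum_n\mathbb E[m_n^2\chi_n].\tag{9}$$

Suppose that $T\le cT_0/\ell_*$ with $c\le1/8$. Then $\ell_*I(T)\le cKL$. If $\epsilon\le K\alpha$, the last sum in (9) is at most $T^2$. Otherwise, Proposition 1(ii) gives $8TP(n)\alpha\epsilon\le L$, so
$$\mathbb E[m_ne^{4\alpha\epsilon m_n}]=TP(n)e^{4\alpha\epsilon}\big(1+P(n)(e^{4\alpha\epsilon}-1)\big)^{T-1}\le2TP(n)/\delta .$$
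As $m_n\le T$, the sum is at most $2T^2/\delta$ in both cases.

By the assumption on $\beta$, (9) becomes $KL/6\le3CcKL+2Cc^2K$. This is false for a small enough absolute constant $c$. ∎

## 3 Private Bisection

### 3.1 Algorithm description

A player with $m$ end-users can examine about $1+m\epsilon^2$ arms. The algorithm has it release one noisy number, a smooth maximum of their means, which bounds all of them at once. Put
$$R=\lceil\log_2K\rceil,\qquad\eta=\frac\epsilon{12R},\qquad\Lambda=\ln\frac{4RK}\delta .$$
For a set $\mathcal S$ of arms, let $\mu(\mathcal S)=\max_{k\in\mathcal S}\mu_k$.

**Algorithm 1: Block$(\mathcal A,m)$,** run by a player on its next $m$ end-users.

1. Let $g$ be the largest integer in $[1,|\mathcal A|]$ with $g\ln g\le m\eta^2$. Set
$$\lambda=\frac{m\eta}g,\qquad b=\frac{\max(6/\alpha,\,g)}m,\qquad w=\frac1{36}\min\Big\{\frac{m\eta^2}g,\ m\alpha\eta,\ (m\alpha\eta)^2\Big\}.$$
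2. Draw a cyclic interval $\mathcal S$ of $g$ arms of $\mathcal A$, with a uniform starting point.
3. For each end-user, play an independent uniform arm of $\mathcal S$. Let $Y_k$ be the total reward of arm $k$.
4. Compute $W=\lambda^{-1}\ln\sum_{k\in\mathcal S}e^{\eta Y_k}$, and draw $\xi$ with density $e^{-|\xi|/b}/(2b)$.
5. Send $(m,\mathcal S,X)$ upward, where $X$ is $W+\xi$ rounded to the nearest multiple of $\eta$.

**Algorithm 2: Estimate$(\mathcal A)$,** run by the server.

1. Send $\mathcal A$ downward. When next drawn, each player drops any unfinished block and runs Block$(\mathcal A,m)$ for $m=1,2,4,\dots$
2. The *coverage* of an arm is the total weight $w$ of the blocks received in this call whose interval contains the arm. Wait until every arm of $\mathcal A$ has coverage at least $\Lambda$.
3. Let $\bar X_k$ be the $w$-weighted mean of $X$ over the blocks covering $k$. Return $\max_{k\in\mathcal A}\bar X_k$.

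**Algorithm 3: Private Bisection.** Start with all the arms. While at least two remain, split them into two intervals whose sizes differ by at most one, call Estimate on each in turn, and keep the one with the larger result. Announce the last arm.

**Remark 1.** The algorithm uses neither $P$, nor $N$, nor a clock. As in [1], only the drawn player communicates, and it stores sums rather than events. There are at most $2R+1$ broadcasts. In $T$ steps each player sends at most $2R\log_2(T+1)$ messages.

### 3.2 Analysis of privacy

**Lemma 5.** *Private Bisection is $(\alpha,0)$-private.*

*Proof.* Fix a schedule and two tables that differ in row $t$. Give each possible block, indexed by call, player and length, its own independent random variables.

The two runs agree before step $t$. If they have not stopped, this common history determines the block containing $t$, without using the arm $k_t$ or the noise $\xi$ of that block. Condition on all randomness except these two variables. If the schedule is too short to complete the block, the transcripts are equal. Otherwise the transcript is a function, the same for both tables, of the value $W+\xi$ that the block would produce if completed.

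Let $Y_k^-$ and $W^-$ be computed without the reward of step $t$, and let $\pi_k=e^{\eta Y_k^-}/\sum_{j\in\mathcal S}e^{\eta Y_j^-}$. If $k_t=k$, then $W=W^-+d_k$, where
$$d_k=\lambda^{-1}\ln\big(1+\pi_k(e^{\eta y_t(k)}-1)\big).$$
We have $0\le d_k\le g/m\le b$ and $d_k\le2\pi_kg/m$. Since the $\pi_k$ sum to one,
$$\frac1g\sum_k\frac{d_k}b\le\frac2{mb}\le\frac\alpha3 .$$
Consider the density of $W+\xi$ divided by that of $W^-+\xi$. By Jensen's inequality it is at least $\frac1g\sum_ke^{-d_k/b}\ge e^{-\alpha/3}$. It is at most $\frac1g\sum_ke^{d_k/b}\le1+2\alpha/3\le e^{2\alpha/3}$. As $W^-$ is the same for both tables, their two densities are within a factor $e^\alpha$. ∎

### 3.3 Analysis of the algorithm output

**Lemma 6.** *Given the past, a call Estimate$(\mathcal A)$ made by Algorithm 3 returns a value within $6\eta$ of $\mu(\mathcal A)$, except with probability $\delta/(4R)$.*

*Proof.* Condition on the schedule and on the intervals. They determine which blocks are used, and the values of these blocks are then independent.

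Consider one block. Convexity gives $\mathbb Ee^{\pm\eta Y_k}\le\exp\big(\frac mg\mu_k(e^{\pm\eta}-1)\big)$. Since $e^{\pm\eta}-1\le\pm\eta+\eta^2$,
$$\mathbb Ee^{\pm\eta Y_k}\le e^{\lambda(\pm\mu_k+\eta)} .$$
For the upper tail, sum over $k\in\mathcal S$ and use $g\le e^{\lambda\eta}$. For the lower tail, keep only the best arm of $\mathcal S$. In both cases
$$\mathbb Ee^{\pm\lambda(W-\mu(\mathcal S))}\le e^{2\lambda\eta}.$$
By Jensen's inequality, the same bound holds with $u=w/\eta\le\lambda$ in place of $\lambda$.

Next, $ub\le1/2$ and $ub^2\le\eta$. If $b=g/m$, this follows from the first term in $w$ and from $g\le m$. If $b=6/(m\alpha)$, it follows from the other two terms. Hence $\mathbb Ee^{\pm u\xi}=(1-u^2b^2)^{-1}\le e^{2u\eta}$. Including the rounding error,
$$\mathbb Ee^{\pm u(X-\mu(\mathcal S))}\le e^{5w}.$$

Every block has $\mu(\mathcal S)\le\mu(\mathcal A)$. Multiplying over the blocks that cover $k$ and applying Markov's inequality gives
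$$\Pr\big(\bar X_k>\mu(\mathcal A)+6\eta\big)\le e^{-\Lambda}.$$
Every block that covers a best arm $k^*$ of $\mathcal A$ has $\mu(\mathcal S)=\mu(\mathcal A)$. So likewise $\Pr(\bar X_{k^*}<\mu(\mathcal A)-6\eta)\le e^{-\Lambda}$. A union bound over these $|\mathcal A|+1\le K$ events concludes. ∎

### 3.4 Analysis of the number of draws of players

**Lemma 7.** *Given the past, a call ends within $\tau=\lceil CR^4T_0\rceil$ draws, except with probability $\delta/(4R)$.*

*Proof.* Let $\psi_\eta,\varphi_\eta,I_\eta$ be as in Definition 3, with $\eta$ in place of $\epsilon$. Fix $k\in\mathcal A$. We first show that a block of length $m$ satisfies
$$\mathbb E\,e^{-w\mathbf 1\{k\in\mathcal S\}}\le\exp\Big(-\frac{\varphi_\eta(m)}{216RK}\Big).\tag{10}$$
If $g=|\mathcal A|$, then $k\in\mathcal S$ and $w\ge\varphi_\eta(m)/(36K)$, so (10) holds.

Otherwise, $\Pr(k\in\mathcal S)\ge g/K$, and the left side of (10) is at most $\exp(-g\min(w,1)/(2K))$. Maximality of $g$ gives $m\eta^2<(g+1)\ln(g+1)\le2gR$, hence $g\ge(1+m\eta^2)/(3R)$. Therefore
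$$g\min(w,1)\ge\tfrac1{36}\min\{m\eta^2,\ g(m\alpha\eta)^2,\ g\}\ge\frac{\varphi_\eta(m)}{108R},$$
which proves (10).

Now let the call run for $\tau$ steps without stopping, and let $V$ be the coverage of $k$. A player drawn $m_n\ge1$ times completes a block of length $m\ge m_n/4$, for which $\varphi_\eta(m)\ge\varphi_\eta(m_n)/64$.

Put $\nu_n=\tau P(n)$ and $z_n=\psi_\eta(1+\nu_n)\le1$. Then
$$\varphi_\eta(m_n)\ge(m_n-\nu_n/4)\,z_n/25 .$$
Indeed, the right side is positive only if $m_n\ge1$ and $m_n>\nu_n/4$, and in that case $5m_n\ge1+\nu_n$.

Set $a=1/(216\cdot64\cdot25\,RK)$. Given the schedule, the intervals are independent, so (10) gives
$$\mathbb Ee^{-V}\le e^{aI_\eta(\tau)/4}\,\mathbb E\exp\Big(-a\sum_{t=1}^\tau z_{n_t}\Big)\le e^{-aI_\eta(\tau)/4}.$$
The last step uses the independence of the draws and $e^{-v}\le1-v/2$ on $[0,1]$.

Let $\rho=(\epsilon/\eta)^2=144R^2$. Comparing the three terms of Definition 3 gives $\rho\,\psi_\eta(1+\rho\nu)\ge\psi(1+\nu)/2$ for all $\nu\ge0$. Hence, for $C\ge144$,
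$$I_\eta(\tau)\ge I(\tau/\rho)/2\ge CR^2KL/288.$$
Since $\Lambda\le3RL$, a large enough $C$ gives $aI_\eta(\tau)/4\ge2\Lambda$. By Markov's inequality, $\Pr(V<\Lambda)\le e^{-\Lambda}$. A union bound over $k$ concludes. ∎

**Theorem 2.** *Under Assumptions 1 and 2, Private Bisection is $(\alpha,0)$-private and, for every $P$, succeeds within $O(T_0\ln^5K)$ draws.*

*Proof.* Privacy is Lemma 5. There are at most $2R$ calls. By Lemmas 6 and 7, with probability at least $1-\delta$, all of them are accurate to $6\eta$ and last at most $\tau$ draws. Each bisection then lowers the best remaining mean by at most $12\eta$. The total loss is at most $12R\eta=\epsilon$, and the total duration is at most $2R\tau$. ∎

## 4 Discussion

We now make $T_0$ explicit for equally active players.

**Corollary 1.** *If $P$ is uniform on $N$ players, then*
$$T_0\asymp\frac{KL}{\epsilon^2}+\frac L{\alpha\epsilon}+\min\Big\{\frac{KL}{\alpha^2\epsilon^2},\ \ \frac{\sqrt{NKL}}{\alpha\epsilon},\ \ \frac{\sqrt{NL}}{\alpha\epsilon}+\Big(\frac{KN^2L}{\alpha^2\epsilon^4}\Big)^{1/3}\Big\}.$$

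*Proof.* Put $\nu=T/N$. Treating $\nu\le1$ and $\nu\ge1$ separately,
$$(1+\nu)\min\big(K,\,1+(1+\nu)\epsilon^2\big)\asymp\max\{1,\ \nu,\ \min(K\nu,\nu^2\epsilon^2)\}.$$
So, up to constants, $I(T)\ge KL$ means that $T\epsilon^2\ge KL$, that $T\alpha\epsilon\ge L$, and that $T\alpha^2\epsilon^2$ times this maximum is at least $KL$. Solving for $T$ gives the three summands. ∎

For uniform $P$, the speed-up factor of [1] is of order $NKL/(\epsilon^2T)$ for an algorithm that uses $T$ draws. Recall $\alpha_0$ from Section 1.3.

**Corollary 2.** *Let $P$ be uniform and $\delta=1/8$.*

1. *If $\alpha\ge\alpha_0$, Private Bisection has speed-up $\Omega(N/\ln^5K)$.*
2. *If $\alpha\le\alpha_0$, every algorithm covered by Theorem 1 has speed-up $O\big(\ell_*N(\alpha/\alpha_0)^{2/3}\big)$.*
3. *If $N\le K$, then $T_0\asymp K/\epsilon^2+\sqrt N/(\alpha\epsilon)+(KN^2/(\alpha^2\epsilon^4))^{1/3}$. In this case item 2 is tight up to logarithmic factors for $\alpha_0N^{-3/2}\le\alpha\le\alpha_0$.*

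*Proof.* Put $p=\epsilon N/(K\alpha)$ and $p'=\epsilon\sqrt{N/K}/\alpha$. Corollary 1 reads
$$\frac{\epsilon^2T_0}K\asymp1+\frac pN+\min\Big\{\alpha^{-2},\ p',\ \frac p{\sqrt N}+p^{2/3}\Big\}.$$
Also $\alpha_0/\alpha=\min(p,p',1/\alpha)\ge p/N$. If $\alpha\ge\alpha_0$, the right side of the display is $O(1)$. If $\alpha\le\alpha_0$, each term of the minimum is at least $(\alpha_0/\alpha)^{2/3}$. Theorems 2 and 1 give items 1 and 2.

If $N\le K$, then $p\le\min(p',1/\alpha)$. So $p=\alpha_0/\alpha$, and the right side is of order $1+p/\sqrt N+p^{2/3}$. The last term dominates for $1\le p\le N^{3/2}$. ∎

For example, take $\alpha=\epsilon/\sqrt K$ and $\delta=1/8$, and ignore logarithms. A single player needs $K/\epsilon^2$ draws, as it would without privacy. For $K$ equally active players, the bandit bound (1) and the privacy bound (4) still force only $K/\epsilon^2$ draws. The true answer is $K^{4/3}/\epsilon^2$, and it is the joint bound (7) that detects it.

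## 5 Conclusion and future works

Under Assumptions 1 and 2, the architecture of [1] supports a formal privacy guarantee. For every distribution of players, its optimal cost lies between $cT_0/\min(K,\ell^2)$ and $CT_0\ln^5K$ draws. Knowledge of that distribution, unlimited communication, and approximate privacy with $\beta\le\delta/(\ell T_0^2)$ can therefore save only logarithmic factors. For fixed $K$, the bounds match up to constants.

We have not determined the exact logarithmic factors. It would also be interesting to have bounds that depend on the gaps between arms, and to allow the mean rewards to depend on the player.
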